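\documentclass[12pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Th}{Theorem}[section]
\newtheorem{Lemma}[Th]{Lemma}
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{Rem}[Th]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title[NAG-SC and Heavy Ball on Strongly Convex Polynomials]
{An Exponentially Small Critical Gradient Correction: NAG-SC and Heavy Ball
on Strongly Convex Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the momentum method whose gradient correction is $\beta$ times that
of Nesterov's method NAG-SC, where $0\le\beta\le1$ and $\beta=0$ is Polyak's
heavy ball method. The objective is a $\mu$-strongly convex polynomial of
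degree at most $d$, in any number of variables, whose Hessian is at most $L$
on the initial sublevel set. For fixed $d\ge4$ and large $\kappa=L/\mu$, we
prove that with the best constant step size and momentum the worst-case number
of iterations per digit has exact order
$\sqrt\kappa\,(1+\log\min\{\kappa,1/\beta\})$. On this class the heavy ball
method is therefore globally accelerated up to one logarithm, no tuning removes
that logarithm, and every fixed $\beta>0$ does. For the step size $1/(cL)$ and
the momentum of NAG-SC, with $c$ large and $\kappa\to\infty$, the change from
cycling to acceleration takes place at $\beta=\exp(-\Theta_d(\sqrt c))$. On
general smooth strongly convex functions it is known to take place at
$\beta=1/2$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}
\subsection{Overview}
Consider the problem
\[
\min_{x\in\mathbb R^n}f(x)
\]
for a function whose curvature lies between $\mu$ and $L$, and put
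$\kappa=L/\mu$. Gradient descent gains a digit of accuracy every $O(\kappa)$
steps. Polyak's \emph{heavy ball method} \cite{Pol} lowers this to
$O(\sqrt\kappa)$ for quadratic $f$. Nesterov's method NAG-SC \cite{Nes} does so
for all smooth strongly convex $f$. Both belong to the family
\begin{equation}\label{method}
\begin{aligned}
x_{k+1}&=x_k+\alpha(x_k-x_{k-1})-s\nabla f(x_k)
-\beta\alpha s\bigl(\nabla f(x_k)-\nabla f(x_{k-1})\bigr),\\
x_1&=x_0-(1+\alpha)s\nabla f(x_0),
\end{aligned}
\end{equation}
with step size $s>0$, momentum $0\le\alpha<1$ and $0\le\beta\le1$. The heavy
ball method has $\beta=0$. NAG-SC has $\beta=1$ and
\begin{equation}\label{standard}
\alpha=\frac{1-\sqrt{\mu s}}{1+\sqrt{\mu s}}.
\end{equation}

Shi, Du, Jordan and Su \cite{SDJS} traced the difference between the two
methods to the difference of gradients in \eqref{method}, the \emph{gradient
correction}. Wu \cite{Wu} introduced the weight $\beta$ and the associated
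$\beta$-High Resolution ODE
\[
\ddot X+2\sqrt\mu\,\dot X+\beta\sqrt s\,\nabla^2f(X)\dot X
+(1+\sqrt{\mu s})\nabla f(X)=0,
\]
and asked how the rate and the admissible step size depend on $\beta$.

For the class of all smooth strongly convex functions, the transition has since
been located at $\beta=1/2$ (see Remark \ref{compare}). The objectives that
defeat smaller values of $\beta$ are built around a prescribed trajectory, and
their curvature can change abruptly from one iterate to the next. They do not
tell us how much correction is needed on an objective such as
$\|Ax-b\|_4^4+\frac\mu2\|x\|^2$.

This paper determines the order of the best rate, for every $\beta$, on strongly
convex polynomials of bounded degree. On this class the gradient correction is
worth exactly a factor $\log\kappa$. Two facts are responsible. First, the
iterates obey a discrete chain rule whose error is exponentially small in
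$1/\sqrt{sL}$, \emph{relative to the quantity that the gradient correction
dissipates}. Second, an error of this size really occurs, through a resonance
on a quartic in one variable.

\subsection{Notation and Basic Setup}
We write $x^*$ for the minimizer of $f$. The symbol $\|\cdot\|$ denotes the
Euclidean norm on $\mathbb R^n$ or $\mathbb C^n$, and the corresponding
operator norm. The letter $C$ denotes a positive absolute constant, which may
change from line to line. For a sequence $(y_k)$ we put
$\Delta y_k=y_{k+1}-y_k$.

A polynomial of degree greater than two has an unbounded Hessian, so we measure
$L$ on the initial sublevel set. Let $\mathcal P^d_{\mu,L}$ be the set of pairs
$(f,x_0)$, in all dimensions $n$, such that $f$ is a $\mu$-strongly convex
polynomial on $\mathbb R^n$ of degree at most $d$ and
\[
\|\nabla^2f(x)\|\le L\qquad\text{whenever } f(x)\le f(x_0).
\]
Nothing else is assumed about the coefficients of $f$ or about $x_0$. The
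worst-case rate of \eqref{method} on this class is
\[
\rho_\beta(s,\alpha)=\inf_{(f,x_0)\in\mathcal P^d_{\mu,L}}\
\liminf_{k\to\infty}\Bigl(-\frac1k\log\bigl(f(x_k)-f(x^*)\bigr)\Bigr).
\]

\subsection{Statement of the Main Results}
\begin{Th}[Phase transition]\label{main}
There is an absolute constant $C$ with the following property. Let
$0\le\beta\le1$, let $s=\frac1{cL}$ with $c\ge1$, and let $\alpha$ be given by
\eqref{standard}.
\begin{enumerate}
\item[(i)] Suppose that $d\ge2$, $\sqrt c\ge Cd^3$ and
\[
\beta+\sqrt{\mu s}\ \ge\ \exp\Bigl(-\frac{\sqrt c}{Cd^2}\Bigr).
\]
Then for all $(f,x_0)\in\mathcal P^d_{\mu,L}$ and all $k\ge0$,
\begin{equation}\label{rate}
f(x_k)-f(x^*)\le Ce^{-k\sqrt{\mu s}/C}\bigl(f(x_0)-f(x^*)\bigr).
\end{equation}
\item[(ii)] Suppose that $\kappa\ge C$ and
\[
\beta+\sqrt{\mu s}\ \le\ \exp\bigl(-C\sqrt c\bigr).
\]
Then there is a pair $(f,x_0)\in\mathcal P^4_{\mu,L}$, with $n=1$ and
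$x_0\ne x^*$, for which the iterates are periodic.
\end{enumerate}
\end{Th}

The second theorem allows every constant step size and momentum. We use the
convention $1/0=\infty$.

\begin{Th}[Optimal rate]\label{optimal}
Let $d\ge4$, $\kappa\ge C$ and $0\le\beta\le1$, and put
$\Lambda=1+\log\min\{\kappa,1/\beta\}$. Then
\[
\frac1{Cd^2(d+\Lambda)\sqrt\kappa}\ \le\
\sup_{s>0,\ 0\le\alpha<1}\rho_\beta(s,\alpha)\ \le\
\frac C{\Lambda\sqrt\kappa}.
\]
The rate on the left is achieved, in the non-asymptotic form \eqref{rate}, with
the momentum \eqref{standard} and a step size of order
$1/(d^4(d+\Lambda)^2L)$. The bound on the right already holds for polynomials
in one variable.
\end{Th}

For fixed $d\ge4$, the optimally tuned heavy ball method thus needs
$\Theta(\sqrt\kappa\log\kappa)$ iterations per digit. For each fixed $\beta>0$
the count is $\Theta(\sqrt\kappa)$. The part of the argument that does not use
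$\beta$ also applies to analytic objectives.

\begin{Th}\label{analytic}
Let $f$ be $\mu$-strongly convex on $\mathbb R^n$. Suppose that it extends
holomorphically, with $\|\nabla^2f\|\le L$, to the open $R$-neighborhood in
$\mathbb C^n$ of the real sublevel set
$\{f-f(x^*)\le2(f(x_0)-f(x^*))\}$. Put
\[
M=1+\sqrt{\frac{f(x_0)-f(x^*)}{LR^2}}.
\]
Let $s=\frac1{cL}$ and let $\alpha$ be given by \eqref{standard}. If
$\sqrt c\ge CM$ and $\sqrt{\mu s}\ge\exp(-\sqrt c/(CM))$, then \eqref{rate}
holds for every $\beta\in[0,1]$. In particular, $\sqrt c$ may be taken to be a
large absolute multiple of $M\log(2M\kappa)$.
\end{Th}

\begin{Rem}[Comparison with earlier work]\label{compare}
The critical value in \cite{Wu} is the point where a Lyapunov estimate changes
form, and no lower bound is proved there. On the full smooth strongly convex
class, the heavy ball method can cycle \cite{LRP}, and no tuning accelerates it
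\cite{GTD}, even in one variable \cite{FHDA}. Fu and Tan \cite{FT} gave
sufficient conditions for acceleration of the type $\beta\ge1/2$.
Pasechnyuk-Vilensky and Tak\'a\v c \cite{PT} proved that $1/2$ is the threshold
as $\kappa\to\infty$. Theorem \ref{optimal} shows that on polynomials of bounded
degree this threshold is $0$.

Bounds on finitely many higher derivatives do not by themselves help the heavy
ball method, because a cycle can be rescaled \cite{GTD}. Combined with a bound
on the initial value, they do give acceleration beyond quadratics
\cite{Verlet}; see also \cite{ZSJ} for Runge--Kutta schemes. Our class
$\mathcal P^d_{\mu,L}$ is invariant under the rescaling, and our tuning for it
uses only $\mu$, $L$, $d$ and $\beta$.

Exponentially accurate modified energies for analytic maps go back to Neishtadt
\cite{Nei} and to Benettin and Giorgilli \cite{BG}. Such backward error analysis
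was applied to momentum methods in \cite{MJ,FJV}, and we regard Theorem
\ref{analytic} as a quantitative form of these ideas. The combination of Newton
interpolation along an orbit with the Schwarz lemma follows Gelfreich and Vieiro
\cite{GV}. A positive Fourier recursion like the one in Lemma \ref{gain} was
used by Greene and Percival \cite{GP}. The new ingredients here are the relative
estimate \eqref{relative}, which lets $\beta$ absorb the error uniformly in
$\kappa$ and $n$, and the matching cycles of Proposition \ref{cycle}.
\end{Rem}

\section{Normalization and Phase Space Representation}
Throughout the paper we write
\[
\eps=sL,\qquad\gamma=\sqrt{\mu s},\qquad a=1-\alpha,\qquad\tau=\alpha\beta.
\]
For any $\ell>0$, replace $f$ by
$x\mapsto s\ell^{-2}(f(x^*+\ell x)-f(x^*))$. This reduces us to the case $s=1$,
$x^*=0$, $f(0)=0$, with $\gamma^2$ and $\eps$ in place of $\mu$ and $L$. With
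$g_k=\nabla f(x_k)$, the method reads
\begin{gather}
x_{k+1}-(1+\alpha)x_k+\alpha x_{k-1}=-(1+\tau)g_k+\tau g_{k-1},\label{rec}\\
x_1-x_0+(1+\alpha)g_0=0.\label{init}
\end{gather}

When $a\le1/4$, define $u_0$ by $(1-a(1+\tau))u_0=(\tau-\alpha)g_0$, and put
$u_{k+1}=\alpha u_k-g_k$. Then
\begin{equation}\label{phase}
\Delta u_k=-F_k,\qquad\Delta x_k=u_k-(1+\tau)F_k,\qquad
\text{where } F_k=au_k+g_k.
\end{equation}
Indeed, the sequence $u_k-(1+\tau)F_k=(1+\tau)u_{k+1}-\tau u_k$ has the same
initial value as $\Delta x_k$ and satisfies the same recursion.

We also record the restrictions that come from quadratics.

\begin{Lemma}\label{quadratic}
If $\kappa\ge16$ and $\rho_\beta(s,\alpha)>0$, then $\eps\le4$ and
$\rho_\beta(s,\alpha)\le\min\{4\gamma,\ 8\gamma^2/a\}$.
\end{Lemma}
\begin{proof}
Let $f(x)=hx^2/2$ with $\gamma^2\le h\le\eps$, and let $x_0=1$. The
characteristic polynomial of \eqref{rec} is
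$\chi(z)=(z-1)(z-\alpha)+h((1+\tau)z-\tau)$. If $\alpha>0$, then
\[
\chi(x_1)=h\bigl(\alpha^2+(1+\alpha)(\alpha-\tau)h\bigr)>0.
\]
So $x_1/x_0$ is not a root, and $\limsup|x_k|^{1/k}$ is the largest modulus of
a root. This is also true for $\alpha=0$, where $x_k=(1-h)^k$.

If $h=\eps>4$, then $\chi(-1)<0$ and the iterates diverge. Hence $\eps\le4$ and
$\gamma\le1/2$. For $h=\gamma^2$ the roots are $1-y_1$ and $1-y_2$, where
$y_1y_2=\gamma^2$ and $y_1+y_2\ge a$. Order them so that $|y_1|\le|y_2|$. Then
$|y_1|\le\min\{\gamma,2\gamma^2/a\}$, and
$\rho_\beta\le-2\log(1-|y_1|)\le4|y_1|$.
\end{proof}

\section{Existence of Periodic Orbits}
In this section $\alpha\in[0,1)$ is arbitrary. We prove the following.

\begin{Prop}\label{cycle}
If $\eps\le4$, $\kappa\ge C$ and $a+\tau\le\exp(-C/\sqrt\eps)$, then there is a
pair $(f,x_0)\in\mathcal P^4_{\gamma^2,\eps}$, with $n=1$ and $x_0\ne x^*$, for
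which the solution of \eqref{rec} and \eqref{init} is periodic.
\end{Prop}

Let $K_0$ be a large absolute constant and let $K$ be the least even integer
with $K\ge K_0/\sqrt\eps$. Then $K_0/2\le K\le2K_0/\sqrt\eps$. Put
$\theta=2\pi/K$ and $\omega=4\sin^2(\theta/2)\in[16/K^2,40/K^2]$. We look for
an objective
\[
f(x)=\omega\Bigl(\frac\lambda2x^2+\frac r4x^4\Bigr),\qquad
\tfrac12\le\lambda\le\tfrac32,\quad 0\le r\le r_0:=10^{-4},
\]
and an orbit in $[-3,3]$. We have $f''\ge\omega/2$ everywhere and
$f''\le2\omega$ on $[-3,3]$. Any such pair $(f,x_0)$ therefore belongs to
$\mathcal P^4_{\gamma^2,\eps}$, provided $\kappa\ge K_0^2$.

Write $x_k=\sum_\nu X_\nu e^{i\nu\theta k}$, where $\nu$ runs over the odd
residues modulo $K$ and $X_{-\nu}=\overline{X_\nu}$. Let $X^{*3}$ be the
threefold cyclic convolution. Then \eqref{rec} holds for all $k$ if and only if
\begin{equation}\label{fourier}
(\Omega_\nu-\lambda)X_\nu=r(X^{*3})_\nu\quad\text{for all }\nu,\qquad
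\Omega_\nu=-\frac{(z-1)(z-\alpha)}{\omega((1+\tau)z-\tau)}
\bigg|_{z=e^{i\nu\theta}}.
\end{equation}
A superscript $0$ will refer to the undamped case $a=\tau=0$. Let $I$ be the
set of odd residues other than $\pm1$. Since
$\Omega^0_\nu=\sin^2(\nu\theta/2)/\sin^2(\theta/2)$, we have
\[
\Omega^0_1=1,\qquad 4\le\Omega_\nu^0\le\nu^2\quad(3\le\nu\le K-3).
\]
If the constant in the proposition is large enough in terms of $K_0$, then
\begin{equation}\label{sigma}
\sigma:=a+\max_\nu|\Omega_\nu-\Omega^0_\nu|\le CK^2(a+\tau)\le e^{-10K}.
\end{equation}
Moreover $\im\Omega_1\le0$, because
\[
\omega\Omega_1=\frac{(1+\alpha)(1-\cos\theta)-ia\sin\theta}
{1+\tau(1-\cos\theta)+i\tau\sin\theta}.
\]

For $t\in[1,3/2]$ and $r\in[0,r_0]$, set $X_{\pm1}=e^{\pm i\theta t}$ and
$W=e^{-i\theta t}(X^{*3})_1$. Consider the system
\begin{equation}\label{fixed}
X_\nu=\frac{r(X^{*3})_\nu}{\Omega_\nu-\lambda}\quad(\nu\in I),\qquad
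\lambda=\re(\Omega_1-rW).
\end{equation}
On the set where $\sum_I|X_\nu|\le1$ and $\frac12\le\lambda\le\frac32$, we have
$\|X^{*3}\|_{\ell^1}\le27$ and $|\Omega_\nu-\lambda|\ge2$ for $\nu\in I$. The
right sides of \eqref{fixed} therefore map this set to itself, with Lipschitz
constant at most $100r_0$ in the $\ell^1$ norm.

Hence \eqref{fixed} has a unique solution $(X,\lambda)$ in this set. It is
continuous in $(t,r)$, it is $C$-Lipschitz in $t$, and it lies within $C\sigma$
of $(X^0,\lambda^0)$. It also satisfies
\begin{equation}\label{cosine}
|x_k-2\cos(\theta(k+t))|\le14r_0.
\end{equation}
It remains to choose $t$ and $r$ so that both
\[
J_1=r\im W-\im\Omega_1\qquad\text{and}\qquad J_2=x_1-x_0+(1+\alpha)f'(x_0)
\]
vanish. The first condition completes \eqref{fourier} and the second is
\eqref{init}.

\begin{Lemma}\label{gain}
For $r=r_0$ and $1\le t\le3/2$,
\[
-\im W^0\ge\tfrac12(r_0/9)^{K/2-2}\sin2\pi t.
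\]
\end{Lemma}
\begin{proof}
We work in the undamped case and hold $\lambda\in[\frac12,\frac32]$ fixed.
Regard $X_1=\xi$ and $X_{-1}=\xi'$ as independent variables. Iterating the
first equation of \eqref{fixed} from zero expresses each $X_\nu$ as a power
series in $r,\xi,\xi'$. Its coefficients are nonnegative, since
$\Omega^0_\nu>\lambda$ on $I$. For $\xi=\xi'=1$ and $r=1/30$, all iterates
satisfy $\sum_IX_\nu\le1$. So the series converge at that point, and there
$(X^{*3})_1\le27$.

The equations for $X_\nu$, $\nu\in I$, say that
\[
V=\frac14(X^{*4})_0-\frac1{2r}\sum_{\nu\in I}
(\Omega^0_\nu-\lambda)X_\nu X_{-\nu}
\]
is stationary in these variables. After substituting the series, we therefore
have $\partial V/\partial\xi'=(X^{*3})_1$. By homogeneity,
\[
V=\sum_{p,q}V_{p,q}\,r^{(p+q)/2-2}\,\xi^p(\xi')^q.
\]
Only terms with $p\equiv q\pmod K$ occur, because a monomial $\xi^p(\xi')^q$
can appear in $X_\nu$ only if $p-q\equiv\nu$. The symmetry $\nu\mapsto-\nu$
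gives $V_{p,q}=V_{q,p}$. The numbers $qV_{p,q}$ are coefficients of
$(X^{*3})_1$, so $V_{p,q}\ge0$.

At $\xi=\overline{\xi'}=e^{i\theta t}$ we have
$W^0=\xi'\,\partial V/\partial\xi'$. Pairing $(p,q)$ with $(q,p)$ gives
\[
-\im W^0=\sum_{m\ge1}b_m\sin2\pi mt,\qquad
b_m=mK\sum_{q-p=mK}V_{p,q}\,r^{(p+q)/2-2}.
\]
Comparison with the bound at $r=1/30$ shows that
$0\le b_m\le27(30r)^{mK/2-2}$.

To bound $b_1$ from below, let $y_jr^j$ be the coefficient of $\xi^{2j+1}$ in
$X_{2j+1}$, for $0\le j\le K/2-2$. Then $y_0=1$ and
\[
y_j\ge\frac1{(2j+1)^2}\sum_{j_1+j_2+j_3=j-1}y_{j_1}y_{j_2}y_{j_3}\qquad(j\ge1).
\]
The sum has $j(j+1)/2\ge(2j+1)^2/9$ terms, so $y_j\ge9^{-j}$ by induction. By
symmetry, $KV_{0,K}r^{K/2-2}$ is the coefficient of $\xi^{K-1}$ in
$(X^{*3})_{K-1}$, which is at least $y_0^2y_{K/2-2}r^{K/2-2}$. Thus
$b_1\ge(r/9)^{K/2-2}$.

For $r=r_0$ we have $(30r_0)^2\le r_0/9$, and so
\[
\sum_{m\ge2}mb_m\le81(30r_0)^{K-2}\le\tfrac12(r_0/9)^{K/2-2}.
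\]
Since $|\sin2\pi mt|\le m\sin2\pi t$ on $[1,3/2]$, the stated bound follows. It
holds for every fixed $\lambda$, and in particular for $\lambda=\lambda^0$.
\end{proof}

\begin{Lemma}\label{ends}
For every $r\in[0,r_0]$, we have $J_2^0\ge\omega/8$ at $t=1$ and
$J_2^0\le-\omega^2/4$ at $t=3/2$.
\end{Lemma}
\begin{proof}
When $2t$ is an integer, the reflection $x_k\mapsto x_{-2t-k}$ preserves the
undamped system \eqref{fixed} and conjugates $W$. By uniqueness, the solution
is symmetric and $W^0$ is real. So \eqref{fourier} holds, which means that
$x_{k+1}-2x_k+x_{k-1}=-g_k$. By \eqref{cosine}, $x_{-1}\ge1$ and
$g_{-1}\ge\omega/2$. Write $g_0-g_{-1}=h(x_0-x_{-1})$, where
$\omega/2\le h\le2\omega\le1/2$.

For $t=1$ we have $x_{-2}=x_0$. Hence $x_0-x_{-1}=-g_{-1}/2$ and
$J_2^0=g_0-g_{-1}/2=(1-h)g_{-1}/2$. For $t=3/2$ we have $x_{-2}=x_{-1}$. Hence
$x_0-x_{-1}=-g_{-1}$ and $J^0_2=g_0-g_{-1}=-hg_{-1}$.
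\end{proof}

\begin{proof}[Proof of Proposition \ref{cycle}]
Consider the rectangle $1+K^{-5}\le t\le\frac32-K^{-5}$, $0\le r\le r_0$. On
the side $r=0$ we have $J_1=-\im\Omega_1\ge0$. On the side $r=r_0$, Lemma
\ref{gain} and \eqref{sigma} give $J_1\le-e^{-7K}+C\sigma<0$.

On the other two sides, $J_2$ is within $C(K^{-5}+\sigma)$ of the values of
$J_2^0$ in Lemma \ref{ends}. Since $\omega^2\ge K^{-4}$, it is positive on one
of these sides and negative on the other.

By the Poincar\'e--Miranda theorem, two continuous functions with these signs
on opposite sides of a rectangle have a common zero. At that zero, the
$K$-periodic sequence $(x_k)$ solves \eqref{rec} and \eqref{init}. Finally
$1\le x_0\le3$ by \eqref{cosine}.
\end{proof}

\section{Derivation of a Discrete Chain Rule}
From here until Section \ref{proofs}, $\alpha$ is given by \eqref{standard}, so
$\gamma\le a\le2\gamma\le2\sqrt\eps$. We assume $x_0\ne x^*$ and choose the
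scale $\ell$ so that $f(x_0)=1$. We treat two cases together. In the
\emph{polynomial case}, $(f,x_0)\in\mathcal P^d_{\gamma^2,\eps}$ and
$\delta=d^{-2}$. In the \emph{analytic case}, $f$ comes from Theorem
\ref{analytic} and $\delta=1/M$.

\begin{Lemma}\label{complex}
There is an absolute constant $C_0$ such that the following holds in both
cases. If $x\in\mathbb R^n$ and $f(x)\le1+\delta$, then
$\|\nabla f(x)\|^2\le C_0\eps f(x)$. Moreover $f$ is holomorphic, with
$\|\nabla^2f\|\le C_0\eps$, on the closed complex ball of radius
$\delta/\sqrt\eps$ about $x$.
\end{Lemma}
\begin{proof}
Suppose that the Hessian is at most $\eps$ on a sublevel set containing $x$.
Then $f$ decreases along the segment from $x$ to $x-\nabla f(x)/\eps$. This
segment stays in the set, and we get $\|\nabla f(x)\|^2\le2\eps f(x)$. In the
analytic case the rescaled radius $R/\ell$ exceeds $\delta/\sqrt\eps$, so
nothing more is needed.

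In the polynomial case let $\mathcal K=\{f\le1\}$. This convex set contains the
ball of radius $1/\sqrt\eps$ about $0$. For $y\in\mathcal K$ and real $w$ with
$\|w\|\le1/\sqrt\eps$, put
\[
\Gamma(t)=(1-\delta-t^2)y+2\sqrt\delta\,tw.
\]
For $t\in[-\frac12,\frac12]$ we have $\Gamma(t)\in\mathcal K$, because
$1-\delta-t^2\ge0$ and $1-\delta-t^2+2\sqrt\delta|t|\le1$.

Bernstein's inequality states that a polynomial of degree at most $m$ which is
bounded by $1$ on $[-1,1]$ is bounded by $(v+\sqrt{1+v^2})^m\le e^{mv}$ at the
point $iv$, $v>0$. Apply it in the variable $2t$, with $m=2d$ and $v=4/d$, to
the first and second derivatives of $f$ in real unit directions, evaluated
along $\Gamma$. At the point
\[
\Gamma(2i\sqrt\delta)=(1+3\delta)y+4i\delta w
\]
we obtain $\|\nabla f\|\le2e^8\sqrt{2\eps}$ and $\|\nabla^2f\|\le2e^8\eps$.

If $f(x)\le1+\delta$, then $x\in(1+\delta)\mathcal K$ by convexity. So every
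point of the complex ball in the statement has the form just considered. This
proves the Hessian bound, and also the gradient bound when $f(x)>1$. For
$f(x)\le1$ the gradient bound was shown at the start.
\end{proof}

Let $N\ge1$ be an integer, and put $T=400N$ and $\eta=T\sqrt\eps$. We assume
that
\begin{equation}\label{small}
\eta\le\eta_0\delta,
\end{equation}
where $\eta_0$ is a sufficiently small absolute constant. The constants $C$ in
the lemmas below do not depend on $\eta_0$. Define $f_k=f(x_k)$ and
\[
H_k=f_k+\tfrac12\|u_k\|^2,\qquad
A_k=\max_{t\in\mathbb C,\ |t|\le T}\|au_k+\nabla f(x_k+tu_k)\|.
\]
The next lemma compares the orbit with the straight line $x_k+tu_k$. The
deviation is measured in units of $A_k$, the force along that line.

\begin{Lemma}\label{tube}
Suppose that $H_k\le1+\delta$, and put $p_l=x_{k+l}-x_k-lu_k$. For
$0\le l\le5N$, the point $x_{k+l}$ lies in the ball of Lemma \ref{complex}
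about $x_k$, and
\[
\|F_{k+l}\|\le2A_k\le C\sqrt{\eps H_k},\qquad|H_{k+l}-H_k|\le C\eta H_k.
\]
If in addition $1\le j\le5N$, then
\begin{gather*}
\|\Delta^jp_l\|\le T^2A_k(8j/T)^j,\\
\|\Delta^ju_{k+l}\|\le C\eta10^{-j}\sqrt{H_k},\qquad
|\Delta^jf_{k+l}|\le C\eta10^{-j}H_k.
\end{gather*}
\end{Lemma}
\begin{proof}
The ball has radius at least $T/\eta_0$, and $\|u_k\|\le\sqrt{2H_k}\le2$. Hence
$A:=A_k$ is defined and $A\le C\sqrt{\eps H_k}$. If $A=0$, strong convexity
forces $u_k=x_k=0$ and there is nothing to prove. Otherwise give
$\mathbb C\times\mathbb C^n\times\mathbb C^n$ the norm
\[
|(t,p,w)|=\max\Bigl\{\frac{|t|}T,\ \frac{\|p\|}{T^2A},\ \frac{\|w\|}{TA}\Bigr\},
\]
and let $\mathcal D_v$ be its closed ball of radius $v$ about $0$.

On $\mathcal D_1$ we have $\|w\|\le C\eta\sqrt{H_k}$ and
$\|tu_k+p\|\le3T\sqrt{H_k}$, so Lemma \ref{complex} applies at $x_k+tu_k+p$.
With $F(t,p,w)=a(u_k+w)+\nabla f(x_k+tu_k+p)$, it gives
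\begin{equation}\label{ontube}
\begin{gathered}
\|F\|\le(1+aT+C_0\eps T^2)A\le2A,\\
|f(x_k+tu_k+p)-f_k|\le C\eta H_k
\end{gathered}
\end{equation}
on $\mathcal D_1$. By \eqref{phase}, the points $(l,p_l,u_{k+l}-u_k)$ form the
orbit of $0$ under the map
\[
\Psi(t,p,w)=\bigl(t+1,\ p+w-(1+\tau)F,\ w-F\bigr).
\]
This map moves each point of $\mathcal D_1$ by at most $2/T$. The orbit
therefore lies in $\mathcal D_{2l/T}$ for $l\le T/2$. This proves the first
assertions.

Let $\varphi$ be holomorphic and bounded by $B$ on $\mathcal D_v$, and let
$2/T\le b\le v\le1$. For $z\in\mathcal D_{v-b}$, apply the Schwarz lemma to
$\zeta\mapsto\varphi(z+\zeta(\Psi(z)-z))-\varphi(z)$ on the disc
$|\zeta|\le bT/2$. It shows that $\varphi\circ\Psi-\varphi$ is bounded by
$4B/(bT)$ on $\mathcal D_{v-b}$.

Start from $v=1$ and repeat this $j$ times with $b=1/(2j)$. The $j$th
difference of $\varphi$ is then bounded by $B(8j/T)^j\le B\,10^{-j}$ on
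$\mathcal D_{1/2}$. It remains to take for $\varphi$ the functions $p$, $w$ and
$f(x_k+tu_k+p)-f_k$.
\end{proof}

Let $\pi_j=(j!)^2/(2j+1)!$, so that $\pi_0=1$ and $0<\pi_j\le4^{-j}$. Define
\[
(Py)_k=\sum_{j=0}^{N-1}(-1)^j\pi_j\Delta^{2j}y_{k-j},\qquad
(Dy)_k=\frac{(Py)_{k+1}-(Py)_{k-1}}2.
\]
The operator $D$ is the classical central difference rule on $2N+1$ points. The
expansion $\vartheta=\sin\vartheta\sum_{j\ge0}\pi_j(2\sin\frac\vartheta2)^{2j}$
shows that its symbol is $i\vartheta+O(\vartheta^{2N+1})$. So it differentiates
polynomials of degree at most $2N$ exactly. The absolute values of its
coefficients add up to at most $N$. The error in the chain rule for $D$ is
\[
e_k=(Df)_{k+N}-\langle g_{k+N},(Dx)_{k+N}\rangle,
\]
where $Df$ means $D$ applied to the sequence $(f_k)$.

\begin{Prop}\label{chain}
Suppose that $H_k\le1+\delta$. In both cases,
\begin{equation}\label{absolute}
|e_k|\le e^{-N}H_k.
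\end{equation}
In the polynomial case, if $N\ge Cd$, then also
\begin{equation}\label{relative}
|e_k|\le\frac{e^{-N}}d\sum_{l=0}^{d-1}\|F_{k+l}\|^2.
\end{equation}
\end{Prop}
\begin{proof}
For a function $\varphi$ holomorphic on $|t|\le2N$, let
$\mathcal L\varphi=(D\varphi)_N-\varphi'(N)$. This functional vanishes on
polynomials of degree at most $2N$, and
$|\mathcal L\varphi|\le2N\max|\varphi|$. Put
\[
p_\zeta(t)=\sum_{j=1}^{2N}\zeta^j\binom tj\Delta^jp_0,\qquad
Y_\zeta(t)=x_k+\zeta tu_k+p_\zeta(t),\qquad
E(\zeta)=\mathcal L(f\circ Y_\zeta).
\]
The curve $Y_1$ is the Newton interpolant of $x_k,\dots,x_{k+2N}$. Hence
$Y_1'(N)=(Dx)_{k+N}$ and $E(1)=e_k$.

Let $|\zeta|\le2$ and $|t|\le2N$. Then $|\binom tj|\le(4N)^j/j!$ for $j\le2N$.
Lemma \ref{tube} and the bound $j^j\le e^jj!$ give
\[
\|p_\zeta(t)\|\le T^2A_k\sum_{j\ge1}(64eN/T)^j\le T^2A_k.
\]
Thus $(\zeta t,p_\zeta(t),0)\in\mathcal D_1$, and $E$ is holomorphic on
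$|\zeta|\le2$. The coefficient of $\zeta^m$ in $f(Y_\zeta(t))$ is a polynomial
in $t$ of degree at most $m$. So $E$ vanishes to order $2N+1$ at $0$, and
\begin{equation}\label{schwarz}
|e_k|\le2^{-2N-1}\max_{|\zeta|=2}|E(\zeta)|.
\end{equation}
Since $\mathcal L$ vanishes on constants, \eqref{ontube} gives
$|E(\zeta)|\le CN\eta H_k$. This proves \eqref{absolute}.

Now let $f$ be a polynomial of degree at most $d\le2N$. Then
$f(x_k+\zeta tu_k)$ and $u_k^\top p_\zeta(t)$ are polynomials in $t$ of degree
at most $2N$. Therefore $E(\zeta)=\mathcal LG_\zeta$, where
\begin{align*}
G_\zeta(t)&=f(Y_\zeta(t))-f(x_k+\zeta tu_k)+a\,u_k^\top p_\zeta(t)\\
&=\int_0^1F\bigl(\zeta t,vp_\zeta(t),0\bigr)^\top p_\zeta(t)\,dv.
\end{align*}
By \eqref{ontube}, $|G_\zeta|\le2T^2A_k^2$. So \eqref{schwarz} gives
\begin{equation}\label{byA}
|e_k|\le2N\,4^{-N}T^2A_k^2.
\end{equation}

It remains to compare $A_k$ with $\Phi=\max_{0\le l<d}\|F_{k+l}\|$. For $l<d$,
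\eqref{phase} gives $\|u_{k+l}-u_k\|\le T\Phi$ and $\|p_l\|\le T^2\Phi$. Hence
the polynomial $au_k+\nabla f(x_k+tu_k)$, of degree less than $d$, has norm at
most $(1+aT+C_0\eps T^2)\Phi\le2\Phi$ at $t=0,\dots,d-1$. By Lagrange
interpolation,
\[
A_k\le2\Phi\,\frac{(4T)^{d-1}}{(d-1)!}\le2\Phi\cdot16000^{\,d}\,e^{N/10}.
\]
Insert this in \eqref{byA}. Since $4e^{-1/5}>e$, we obtain \eqref{relative}
when $N/d$ exceeds an absolute constant.
\end{proof}

\section{Convergence Rate of the Discrete Method}
\subsection{Discrete Energy Functional}
Put $\bar u_k=(u_k+u_{k+1})/2$ and $z_k=(x_{k+1}-x_{k-1})/2$, so that $Dx=Pz$.
By \eqref{phase},
\begin{equation}\label{linear}
F_k=-\Delta u_k,\qquad g_k=\Bigl(1-\frac a2\Bigr)F_k-a\bar u_k,\qquad
z_k=\bar u_k+\tau\Delta\bar u_{k-1}.
\end{equation}
Since $\Delta\bar u_{k-1}=-(F_k+F_{k-1})/2$, we have
\begin{align*}
\langle F_k,\bar u_k\rangle&=-\tfrac12\bigl(\|u_{k+1}\|^2-\|u_k\|^2\bigr),\\
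\langle F_k,\Delta\bar u_{k-1}\rangle&=-\|\Delta\bar u_{k-1}\|^2
-\tfrac14\bigl(\|F_k\|^2-\|F_{k-1}\|^2\bigr),\\
\langle\bar u_k,\Delta\bar u_{k-1}\rangle&=\tfrac12\|\Delta\bar u_{k-1}\|^2
+\tfrac12\bigl(\|\bar u_k\|^2-\|\bar u_{k-1}\|^2\bigr).
\end{align*}
These combine to give
\begin{equation}\label{kinetic}
\langle g_k,z_k\rangle=-a\|\bar u_k\|^2-\tau\|\Delta\bar u_{k-1}\|^2
-\bigl(Q_{k+1}[u]-Q_k[u]\bigr),
\end{equation}
where
\[
Q_k[u]=\Bigl(1-\frac a2\Bigr)\Bigl(\frac12\|u_k\|^2
+\frac\tau4\|\Delta u_{k-1}\|^2\Bigr)+\frac{a\tau}2\|\bar u_{k-1}\|^2.
\]
Only the linear relations \eqref{linear} were used. So \eqref{kinetic} remains
true with $\Delta^ju$, $\Delta^jg$, $\Delta^jz$ in place of $u$, $g$, $z$.

Next we sum by parts $j$ times in the $j$th term of $P$. This gives
\begin{equation}\label{parts}
\langle g_k,(Pz)_k\rangle=\sum_{j=0}^{N-1}\pi_j
\langle\Delta^jg_k,\Delta^jz_k\rangle+B_{k+1}-B_k,
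\end{equation}
where
\[
B_k=\sum_{j=1}^{N-1}\pi_j\sum_{l=0}^{j-1}(-1)^{j-l}
\langle\Delta^lg_k,\Delta^{2j-1-l}z_{k-j+l}\rangle.
\]
For $k\ge N$ we define the energy functional
\begin{equation}\label{energy}
\mathcal E_\beta(k)=\frac{(Pf)_k+(Pf)_{k-1}}2
+\sum_{j=0}^{N-1}\pi_jQ_k[\Delta^ju]-B_k.
\end{equation}

\subsection{Lemmata}
\begin{Lemma}\label{onestep}
For every $k\ge0$,
\[
\mathcal E_\beta(k+N+1)-\mathcal E_\beta(k+N)\le
e_k-a\|\bar u_{k+N}\|^2-\tau\|\Delta\bar u_{k+N-1}\|^2.
\]
If $H_k\le1+\delta$, then $|\mathcal E_\beta(k+N)-H_k|\le C\eta H_k$.
\end{Lemma}
\begin{proof}
The increment of the first term of \eqref{energy} is
\[
(Df)_{k+N}=e_k+\langle g_{k+N},(Pz)_{k+N}\rangle.
\]
Apply \eqref{parts}, and then \eqref{kinetic} for each $j$. The increments of
$B$ and of the $Q$'s cancel against those in \eqref{energy}. Discarding the
nonpositive terms with $j\ge1$ gives the inequality.

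For the second claim, all differences in $\mathcal E_\beta(k+N)$ are covered by
Lemma \ref{tube}, and the bounds there decay geometrically with the order.
Hence the first term of \eqref{energy} is $f_{k+N}+O(\eta H_k)$. The second is
$\frac12\|u_{k+N}\|^2+O(\eta H_k)$, because $a\le\eta$. By \eqref{linear}, the
factors in $B_{k+N}$ satisfy $\|\Delta^lg\|\le C\eta10^{-l}\sqrt{H_k}$ and
$\|\Delta^lz\|\le C10^{-l}\sqrt{H_k}$, so $B_{k+N}=O(\eta H_k)$. Finally
$H_{k+N}=H_k+O(\eta H_k)$.
\end{proof}

In the next three lemmas we assume that
\begin{equation}\label{window}
H_k\le\bar H\le1+\delta\qquad\text{for }k_1\le k\le k_2,
\end{equation}
and $\sum$ denotes the sum over $k_1\le k<k_2$. By Lemma \ref{tube}, the
quantities $\|F_k\|^2$, $\|\Delta\bar u_k\|^2$, $a\|u_k\|^2$ and
$a\|\bar u_k\|^2$ are at most $C\sqrt\eps\,\bar H$ for $k_1\le k\le k_2+N$.
Shifting the index forward by at most $N$ in any of their sums therefore changes
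it by at most $C\eta\bar H$. We use this without further mention.

\begin{Lemma}\label{summed}
Under \eqref{window},
\[
H_{k_2}+\frac1C\Bigl(a\sum\|u_k\|^2+(a+\tau)\sum\|F_k\|^2\Bigr)
\le H_{k_1}+\sum|e_k|+C\eta\bar H.
\]
\end{Lemma}
\begin{proof}
Put $S=a\sum\|\bar u_k\|^2+\tau\sum\|\Delta\bar u_k\|^2$. Summing Lemma
\ref{onestep} gives
\begin{equation}\label{withS}
H_{k_2}+S\le H_{k_1}+\sum|e_k|+C\eta\bar H.
\end{equation}
The Hessian lies between $0$ and $C_0\eps$ on the segment $[x_k,x_{k+1}]$, so
$\|\Delta g_k\|^2\le C_0\eps\langle\Delta g_k,\Delta x_k\rangle$. We sum by
parts and use $\Delta^2x_k=-(1+\tau)F_{k+1}+\tau F_k$ together with
\eqref{linear}:
\begin{align*}
\sum\langle\Delta g_k,\Delta x_k\rangle
&\le-\sum\langle g_{k+1},\Delta^2x_k\rangle+C\eta\bar H\\
&\le C\sum\bigl(\|F_k\|^2+a^2\|\bar u_k\|^2\bigr)+C\eta\bar H.
\end{align*}
Since $\Delta F_k=\Delta g_k-aF_k$ and $a^2\le4\eps$, it follows that
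\[
\sum\|\Delta F_k\|^2\le
C\eps\sum\bigl(\|F_k\|^2+a^2\|\bar u_k\|^2\bigr)+C\eta\bar H.
\]
Now $F_k=-\Delta\bar u_k-\frac12\Delta F_k$, and $\eps$ is small by
\eqref{small}. Hence
\[
\sum\|F_k\|^2\le3\sum\|\Delta\bar u_k\|^2+a^2\sum\|\bar u_k\|^2+C\eta\bar H.
\]
We also have $a\sum\|\Delta\bar u_k\|^2\le4a\sum\|\bar u_k\|^2+C\eta\bar H$.
Therefore $(a+\tau)\sum\|F_k\|^2\le CS+C\eta\bar H$. The same bound holds for
$a\sum\|u_k\|^2$, because $u_k=\bar u_k+F_k/2$. Substitute both bounds in
\eqref{withS}.
\end{proof}

\begin{Lemma}\label{virial}
Under \eqref{window}, $\ a\sum H_k\le Ca\sum\|u_k\|^2+C\bar H$.
\end{Lemma}
\begin{proof}
Strong convexity gives
$\langle g_k,x_k\rangle\ge f_k+\frac{\gamma^2}2\|x_k\|^2$. Since $a\le2\gamma$,
it follows that $\langle F_k,x_k\rangle\ge f_k-2\|u_k\|^2$. Hence
\begin{align*}
\langle u_{k+1},x_{k+1}\rangle-\langle u_k,x_k\rangle
&=\langle u_{k+1},\Delta x_k\rangle-\langle F_k,x_k\rangle\\
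&\le-f_k+C\bigl(\|u_k\|^2+\|u_{k+1}\|^2\bigr).
\end{align*}
Sum over $k$, multiply by $a$, and use
$|\langle u_k,x_k\rangle|\le H_k/\gamma$ at both ends.
\end{proof}

\begin{Lemma}\label{absorb}
Assume \eqref{window} and one of the following.
\begin{enumerate}
\item[(P)] We are in the polynomial case, $N\ge Cd$ and
$\beta+\gamma\ge e^{-N/2}$.
\item[(A)] We are in the analytic case and $\gamma\ge e^{-N/2}$.
\end{enumerate}
Then
\begin{equation}\label{final}
H_{k_2}+\frac aC\sum\|u_k\|^2\le H_{k_1}+C\eta\bar H.
\end{equation}
\end{Lemma}
\begin{proof}
Under (P) we have $a+\tau\ge(\beta+\gamma)/2$, so \eqref{relative} gives
\[
\sum|e_k|\le2e^{-N/2}(a+\tau)\sum\|F_k\|^2+C\eta\bar H.
\]
Under (A) we have $e^{-N}\le a^2\le\eta a$. So \eqref{absolute} and Lemma
\ref{virial} give
\[
\sum|e_k|\le C\eta a\sum\|u_k\|^2+C\eta\bar H.
\]
In each case the first term is absorbed by the left side of Lemma \ref{summed}.
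\end{proof}

\begin{Lemma}\label{decay}
Assume \eqref{small}, and either \textup{(P)} or \textup{(A)}. Then
$H_k\le Ce^{-\gamma k/C}$ for all $k\ge0$.
\end{Lemma}
\begin{proof}
We first show by induction that $H_k\le1+\delta/2$. Since
$\|u_0\|\le2\|g_0\|$, we have $H_0\le1+C\eps$, which starts the induction.
Suppose the bound holds for $k<k_2$. Then $H_{k_2}\le1+\delta$ by Lemma
\ref{tube}. So \eqref{final} applies with $k_1=0$, and it gives
$H_{k_2}\le1+C\eta\le1+\delta/2$.

Now fix $l$, and apply \eqref{final} with $k_1=l$ and
$\bar H=\sup_{k\ge l}H_k$. We find that $H_k\le2H_l$ for $k\ge l$, and that
$a\sum_{k\ge l}\|u_k\|^2\le CH_l$. By Lemma \ref{virial},
\[
U_l:=\sum_{k\ge l}H_k\le\frac C\gamma H_l.
\]
Consequently $U_{l+1}=U_l-H_l\le(1-\gamma/C)U_l$. Let
$m=\lceil1/\gamma\rceil$. For $k\ge m$,
\[
mH_k\le2U_{k-m}\le\frac C\gamma e^{-\gamma(k-m)/C}H_0.
\]
For $k<m$ we use $H_k\le2H_0$.
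\end{proof}

\subsection{Proof of Main Results}\label{proofs}
\begin{proof}[Proof of Theorems \ref{main} and \ref{analytic}]
Here $\eps=1/c$. Take $N=\lfloor\eta_0\delta\sqrt c/400\rfloor$, so that
\eqref{small} holds. If the constants in the statements are large enough, the
hypotheses of Theorem \ref{main}(i) imply (P), and those of Theorem
\ref{analytic} imply $N\ge1$ and (A). Since $f_k\le H_k$ and $f_0=1$, Lemma
\ref{decay} gives \eqref{rate}. The last sentence of Theorem \ref{analytic}
follows from $\sqrt{\mu s}=1/\sqrt{c\kappa}$.

Theorem \ref{main}(ii) follows from Proposition \ref{cycle}, because
$a+\tau\le2(\beta+\gamma)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Take $\sqrt c=C'd^2(d+\Lambda)$ with a large absolute constant $C'$. Then
\[
\beta+\frac1{\sqrt{c\kappa}}\ge\frac{e^{-\Lambda}}{\sqrt c}
\ge\exp\Bigl(-\frac{\sqrt c}{Cd^2}\Bigr).
\]
So Theorem \ref{main}(i) applies, and it gives the left inequality.

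For the right inequality, let $(s,\alpha)$ be any tuning with
$\rho_\beta(s,\alpha)>0$. Lemma \ref{quadratic} gives $\eps\le4$. If
$a>\kappa^{-1/4}$, the same lemma gives
\[
\rho_\beta\le32\kappa^{-3/4}\le\frac C{\Lambda\sqrt\kappa}.
\]
Suppose instead that $a\le\kappa^{-1/4}$. A positive rate excludes the orbit of
Proposition \ref{cycle}, so
\[
\exp(-C/\sqrt\eps)<a+\tau\le2\min\{\kappa,1/\beta\}^{-1/4}.
\]
Together with $\eps\le4$, this yields $\sqrt\eps\le C/\Lambda$. By Lemma
\ref{quadratic}, $\rho_\beta\le4\sqrt{\eps/\kappa}\le C/(\Lambda\sqrt\kappa)$.
Only functions of one variable were used.
\end{proof}

\begin{Rem}[Logistic regression]
Let
\[
f(x)=\frac1m\sum_{j=1}^m\log\bigl(1+e^{-w_j^\top x}\bigr)+\frac\mu2\|x\|^2,
\qquad\|w_j\|\le1,\quad0<\mu\le1,
\]
and let $x_0=0$. For $|\im t|<\pi/2$, the second derivative of
$\log(1+e^{-t})$ has modulus at most $1/2$. So Theorem \ref{analytic} applies
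with $R=\pi/2$, $L=3/2$ and $M\le2$. With a tuning that depends only on $\mu$,
the heavy ball method needs $O(\mu^{-1/2}\log(2/\mu))$ iterations per digit on
every such data set.
\end{Rem}

\begin{Rem}
In Theorem \ref{main}(ii), $\mu$ and $L$ are only bounds on the curvature of
the quartic. They become exact if we add two quadratic coordinates, with
curvatures $\mu$ and $L$, that start at zero.

We do not claim that the powers of $d$ are optimal. Theorem \ref{main} locates
the transition only up to the constant in the exponent, and it says nothing
about parameters between its two regimes.
\end{Rem}

\begin{thebibliography}{99}
\bibitem{BG} G. Benettin and A. Giorgilli, On the Hamiltonian interpolation of
near-to-the-identity symplectic mappings with application to symplectic
integration algorithms, \emph{J. Stat. Phys.} 74 (1994).
\bibitem{FHDA} K. Fotopoulos, M. Helcig, K. Deck and J. Alsbach,
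Non-acceleration of the heavy-ball method in 1D, arXiv:2610.25104.
\bibitem{FJV} G. Fran\c ca, M. I. Jordan and R. Vidal, On dissipative
symplectic integration with applications to gradient-based optimization,
\emph{J. Stat. Mech.} (2021).
\bibitem{FT} P. Fu and Z. Tan, Understanding accelerated gradient methods:
Lyapunov analyses and Hamiltonian assisted interpretations, arXiv:2304.10063.
\bibitem{GV} V. Gelfreich and A. Vieiro, On exponentially accurate
approximation of a near the identity map by an autonomous flow, preprint, 2024.
\bibitem{GTD} B. Goujaud, A. Taylor and A. Dieuleveut, Provable
non-accelerations of the heavy-ball method, \emph{Math. Program.} (2025),
arXiv:2307.11291.
\bibitem{GP} J. M. Greene and I. C. Percival, Hamiltonian maps in the complex
plane, \emph{Physica D} 3 (1981).
\bibitem{Verlet} \emph{Heavy-ball acceleration beyond quadratics via Verlet
energies}, arXiv:2612.10227.
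\bibitem{LRP} L. Lessard, B. Recht and A. Packard, Analysis and design of
optimization algorithms via integral quadratic constraints,
\emph{SIAM J. Optim.} 26 (2016).
\bibitem{MJ} M. Muehlebach and M. I. Jordan, Optimization with momentum:
dynamical, control-theoretic, and symplectic perspectives,
\emph{J. Mach. Learn. Res.} 22 (2021).
\bibitem{Nei} A. I. Neishtadt, The separation of motions in systems with
rapidly rotating phase, \emph{J. Appl. Math. Mech.} 48 (1984).
\bibitem{Nes} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization},
Kluwer, 2004.
\bibitem{PT} D. Pasechnyuk-Vilensky and M. Tak\'a\v c, Exact
(non-)accelerations of heavy-ball discretizations, arXiv:2611.13584.
\bibitem{Pol} B. T. Polyak, Some methods of speeding up the convergence of
iteration methods, \emph{USSR Comput. Math. Math. Phys.} 4 (1964).
\bibitem{SDJS} B. Shi, S. S. Du, M. I. Jordan and W. J. Su, Understanding the
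acceleration phenomenon via high-resolution differential equations,
\emph{Math. Program.} 195 (2022).
\bibitem{Wu} D. Wu, $\beta$-High Resolution ODE and phase transition between
NAG-SC and heavy ball method, arXiv preprint, April 2020.
\bibitem{ZSJ} J. Zhang, S. Sra and A. Jadbabaie, Acceleration in first order
quasi-strongly convex optimization by ODE discretization,
\emph{IEEE Conference on Decision and Control}, 2019.
\end{thebibliography}

\end{document}
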